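\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\zero}{\mathbf{0}}

\title{Duality and Attainment in Ergodic Transport over Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lopes and Mengue proved a Kantorovich duality theorem for plans with one fixed marginal and one shift-invariant marginal. They also showed that a Lipschitz cost has a Lipschitz optimal dual pair. We study this problem for the full shift over a finitely generated group $G$, with a metric whose weights $\theta^{|g|}$ are summable.

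We show that every Lipschitz cost has a Lipschitz optimal dual pair if and only if $G$ is virtually free. For an arbitrary $G$ the dual problem is still solved by bounded Borel functions, with an explicit bound, outside one set which is null for all invariant probabilities. These functions cannot in general be continuous: on $\Z^k$, $k\geq 2$, we construct a locally constant cost with no continuous optimal dual pair.

In particular, the Lipschitz Ma\~n\'e lemma of Ergodic Optimization characterizes the virtually free groups. We also treat the problem with two invariant marginals.
\end{abstract}

\section{Introduction}

If $X$ is a compact metric space, $P(X)$ stands for its Borel probabilities and $C(X)$ for its real continuous functions. Products carry the sum metric. We fix a finite alphabet $A$ containing the symbols $0$ and $1$.

In Classical Transport one minimizes $\int c\,d\pi$ over the $\pi\in P(X\times Y)$ with two prescribed marginals \cite{Vi}. Lopes and Mengue \cite{LM} took $Y=A^{\mathbb N}$, prescribed the $x$-marginal $\mu$, and asked only that the $y$-marginal be invariant under the shift $\sigma$. Their main theorem has two parts. First, the minimum equals the supremum of $\int\varphi\,d\mu$ over the continuous solutions of
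\[
\varphi(x)+\psi(y)-\psi(\sigma y)\leq c(x,y).
\]
Second, when $c$ is Lipschitz this supremum is attained by Lipschitz functions.

The problem makes sense when the sites form a lattice $\Z^k$, a regular tree, or any Cayley graph. If $\mu$ is a Dirac measure, it asks for the ground state energy of a spin system. However, the function $\psi$ of \cite{LM} is built from infima over backward orbits, and this uses the order of the sites. We will find exactly which groups retain the conclusion, and what replaces it for the other groups.

Let $G$ be an infinite group with identity $e$ and a finite symmetric generating set $S\not\ni e$. We write $|g|$ for the word length, $\dist(g,h)=|g^{-1}h|$ and $B_n=\{g:|g|\leq n\}$. On $Y=A^G$ define
\[
(\sigma_gy)_h=y_{gh},\qquad d(y,y')=\max\{\theta^{|g|}:y_g\neq y'_g\}\quad(y\neq y').
\]
Then $\sigma_h\sigma_g=\sigma_{gh}$, and $\sigma_g$ is $\theta^{-|g|}$-Lipschitz. We assume throughout that $\theta\in(0,1)$ satisfies
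\begin{equation}\label{sum}
\sum_{g\in G}\theta^{|g|}<\infty .
\end{equation}
This says that changing one site changes the total energy of a Lipschitz potential by a finite amount. It holds for small $\theta$ in every group, and for all $\theta$ in groups of subexponential growth such as $\Z^k$. The sizes of spheres are submultiplicative, so the tails of the series (\ref{sum}) decay exponentially. In particular
\[
K:=\sum_{g\in G}|g|\,\theta^{|g|}<\infty .
\]

Let $\M\subset P(Y)$ be the set of probabilities invariant under all the $\sigma_g$. Let $\Pi(\mu,G)$ be the set of $\pi\in P(X\times Y)$ with $x$-marginal $\mu$ and $y$-marginal in $\M$. For a family $\psi=(\psi_s)_{s\in S}$ of functions on $Y$ put
\[
D\psi=\sum_{s\in S}(\psi_s-\psi_s\circ\sigma_s).
\]
By $\|\psi\|_\infty$ and $\Lip\psi$ we mean the maxima over $s$. A continuous pair $(\varphi,\psi)$ is \emph{admissible} for the cost $c$ if
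\begin{equation}\label{adm}
\varphi(x)+D\psi(y)\leq c(x,y)
\end{equation}
on $X\times Y$. It is an \emph{optimal dual pair} if moreover $\int\varphi\,d\mu$ equals
\[
I(c):=\min_{\pi\in\Pi(\mu,G)}\int c\,d\pi .
\]
The minimum exists by compactness.

A group is \emph{virtually free} if it has a free subgroup of finite index. A subgroup is a \emph{retract} of $G$ if its identity map extends to a homomorphism from $G$ onto it. Our main result is the following.

\begin{theorem}[\textbf{Kantorovich duality and attainment}]\label{main}
Assume (\ref{sum}). Fix a compact metric space $X$ and $\mu\in P(X)$.

I) For every continuous cost $c$, the number $I(c)$ is the supremum of $\int\varphi\,d\mu$ over the admissible pairs.

II) Let $c$ be $\beta$-Lipschitz. There are a $\beta$-Lipschitz $\varphi$ with $\int\varphi\,d\mu=I(c)$ and a Borel $\psi$ with $\|\psi\|_\infty\leq K\beta$ such that (\ref{adm}) holds on $X\times Y_0$. Here $Y_0$ is an invariant Borel set with $\nu(Y_0)=1$ for all $\nu\in\M$.

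III) Every Lipschitz cost has a Lipschitz optimal dual pair if and only if $G$ is virtually free. In that case, for a $\beta$-Lipschitz cost, one can take $\Lip\varphi\leq\beta$ and $\Lip\psi\leq C\beta$, where $C$ depends only on $G,S,\theta$.

IV) If $\Z^2$ is a retract of $G$, there is a cost depending only on finitely many coordinates of $y$ which has no continuous optimal dual pair.
\end{theorem}

Item I) is standard convex duality; see \cite{Za,GM} for general results of this type. The new statements are II), III) and IV).

\medskip

{\bf Slackness condition.} For the pair in II) and any $\pi\in\Pi(\mu,G)$, the function $c-\varphi-D\psi$ is nonnegative $\pi$-almost everywhere, and its integral is $\int c\,d\pi-I(c)$. So, over any group, the optimal plans are exactly the plans in $\Pi(\mu,G)$ concentrated on the Borel set $\{\varphi+D\psi=c\}$.

\begin{remark}
The case $G=\Z$ contains Theorem 1 of \cite{LM}. Regard a cost on $X\times A^{\mathbb N}$ as a cost on $X\times A^{\Z}$, and write $D\psi=u-u\circ\sigma$. Let $u^+$ be the maximum of $u$ over the negative coordinates. It is continuous or Lipschitz when $u$ is. Evaluating (\ref{adm}) at a maximizer gives $\varphi+u^+-u^+\circ\sigma\leq c$. Since two-sided plans project to one-sided plans, the two problems have the same value.
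\end{remark}

\begin{example}
Lipschitz optimal pairs always exist over free groups and over $SL_2(\Z)$. They may fail to exist over closed hyperbolic surface groups, the Heisenberg group and the lamplighter group. For $G=\Z^k$, continuous optimal pairs exist for all Lipschitz costs if and only if $k=1$. Among right-angled Artin groups, they exist for all Lipschitz costs if and only if the group is free, because the others retract onto $\Z^2$.
\end{example}

For $f\in C(Y)$ write $m(f)=\min_{\nu\in\M}\int f\,d\nu$. A \emph{subaction} for $f$ is a family $\psi$ with $m(f)+D\psi\leq f$. When $X$ is a point, Theorem \ref{main} is a statement about subactions. Their existence for a single map is known as the Ma\~n\'e lemma. Bousch proved it for hyperbolic systems under the Walters condition \cite{Bo1} and in the Lipschitz class \cite{Bo2}. Jenkinson and Zhao \cite{JZ} showed that the Dini condition is sharp among moduli of continuity. In Ergodic Transport, \cite{LMMS} gives a version of the theorem of \cite{LM} at positive temperature, and Guo and McGoff \cite{GM} prove the duality formula for any continuous map under linear constraints. These results are formulated for one transformation.

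For $\Z^k$, Garibaldi and Thieullen \cite{GT} proved that minimizing measures are supported on ground states. The earlier result closest to IV) is due to Mi\c{e}kisz \cite{Mi}. He constructed a finite range interaction whose frustration cannot be removed by passing to an equivalent finite range interaction. This is an obstruction to locally constant subactions, whereas IV) excludes all continuous ones. A related distinction between bounded, continuous and locally constant transport is studied for tilings by Kelly and Sadun \cite{KS}.

\medskip

The paper \cite{LM} also treats plans with two variable invariant marginals, and obtains Lipschitz realizers for two one-sided shifts. Let $Y'$ be a second full shift, over a group $G'$, also satisfying (\ref{sum}). Let $\alpha(c)$ be the minimum of $\int c\,d\pi$ over the $\pi\in P(Y'\times Y)$ with both marginals invariant.

\begin{theorem}\label{two}
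For every Lipschitz cost $c$ on $Y'\times Y$ there are bounded Borel $\psi',\psi$ such that
\begin{equation}\label{adm2}
\alpha(c)+D\psi'(y')+D\psi(y)\leq c(y',y)
\end{equation}
on $Y_0'\times Y_0$, where the Borel sets $Y_0'$ and $Y_0$ have full measure for all invariant probabilities. Inequality (\ref{adm2}) has a Lipschitz solution on $Y'\times Y$ for every Lipschitz $c$ if and only if both groups are virtually free.
\end{theorem}

Section \ref{any} proves I) and II). The two directions of III) are in Sections \ref{free} and \ref{notfree}, and IV) is in Section \ref{lattice}. Theorem \ref{two} is proved in Section \ref{last}. We do not treat values of $\theta$ violating (\ref{sum}), and we do not classify all the groups for which continuous optimal pairs always exist.

\section{The case of an arbitrary group: bounded realizers}\label{any}

We denote by $\zero\in Y$ the constant configuration $0$, and by $\sigma_g\nu$ the push-forward of $\nu$. The norm $\|\cdot\|$ on measures is dual to the uniform norm, and $W$ is the $1$-Wasserstein distance. We use the minimax theorem \cite{Si} in this form: for a separately affine and separately continuous function on a product of two convex sets, one of them compact, infimum and supremum can be exchanged.

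The first lemma separates the transport from the dynamics.

\begin{lemma}\label{split}
Let $\mathcal K\subset P(X)$ be nonempty, compact and convex, and let $c$ be continuous. Let $I$ be the least cost of a plan with marginals in $\mathcal K$ and $\M$. There are $\varphi\in C(X)$ and $f\in C(Y)$ with
\[
\varphi(x)+f(y)\leq c(x,y),\qquad m(f)=0,\qquad \min_{\mu\in\mathcal K}\int\varphi\,d\mu=I .
\]
If $c$ is $\beta$-Lipschitz, so are $\varphi$ and $f$.
\end{lemma}

\begin{proof}
Let $\mathcal F$ be the set of pairs with $\varphi+f\leq c$, $f(\zero)=0$, $\|\varphi\|_\infty\leq3\|c\|_\infty$ and
\begin{align*}
|\varphi(x)-\varphi(x')|&\leq\max_y|c(x,y)-c(x',y)|,\\
|f(y)-f(y')|&\leq\max_x|c(x,y)-c(x,y')| .
\end{align*}
This set is convex, and it is compact by Arzel\`a--Ascoli. By classical Kantorovich duality \cite{Vi}, the transport cost between $\mu$ and $\nu$ is the maximum over $\mathcal F$ of $\int\varphi\,d\mu+\int f\,d\nu$. Indeed, taking $c$-transforms and normalizing moves any competitor into $\mathcal F$ without lowering its value. Minimizing over $\mathcal K\times\M$ and applying the minimax theorem, we get
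\[
I=\max_{(\varphi,f)\in\mathcal F}\Big[\min_{\mu\in\mathcal K}\int\varphi\,d\mu+m(f)\Big].
\]
Take a maximizer and replace it by $(\varphi+m(f),f-m(f))$.
\end{proof}

Next we show that an almost invariant probability is close to an invariant one, with a linear bound. No amenability is needed. The tool is the simultaneous coupling of Kleinberg and Tardos \cite{KT}, in the Poisson form of Angel and Spinka \cite{AS}.

\begin{lemma}\label{poisson}
For every $\nu\in P(Y)$ there is $\nu'\in\M$ with
\[
W(\nu,\nu')\leq K\max_{s\in S}\|\sigma_s\nu-\nu\| .
\]
\end{lemma}

\begin{proof}
Put $\nu_g=\sigma_{g^{-1}}\nu$. Choose a finite measure $\lambda$ dominating all the $\nu_g$, and let $p_g=d\nu_g/d\lambda$. Take a Poisson process of points $(z,u,t)\in Y\times(0,\infty)^2$ with intensity $\lambda\otimes du\otimes dt$. Among the points with $u<p_g(z)$ take the one with least $t$, and call its first coordinate $z^g$. Then $z^g$ has law $\nu_g$.

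We have $z^g=z^e$ whenever the first point below $\max(p_g,p_e)$ is also below $\min(p_g,p_e)$. Hence
\begin{equation}\label{couple}
\mathbb P(z^g\neq z^e)\leq1-\frac{\int\min(p_g,p_e)\,d\lambda}{\int\max(p_g,p_e)\,d\lambda}\leq\|\nu_g-\nu\|\leq|g|\max_s\|\sigma_s\nu-\nu\| .
\end{equation}

The joint law of $(z^g)_{g\in G}$ does not depend on $\lambda$. Indeed, if $\lambda=\rho\lambda'$, the map $(z,u,t)\mapsto(z,\rho(z)u,t)$ carries the construction for $\lambda$ to the one for $\lambda'$, apart from points which are never selected. Moreover, any two choices of $\lambda$ are dominated by their sum.

Fix $h\in G$ and apply $\sigma_h$ to the first coordinate of the process. Since $\sigma_h\nu_{hg}=\nu_g$, the family $(\sigma_hz^{hg})_{g}$ is the outcome of the same construction with reference measure $\sigma_h\lambda$. It therefore has the law of $(z^g)_g$.

Define a random configuration by $y_g=(z^g)_g$. Then $(\sigma_hy)_g=(\sigma_hz^{hg})_g$, so the law $\nu'$ of $y$ is invariant. Finally,
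\[
W(\nu,\nu')\leq\mathbb E\,d(z^e,y)\leq\sum_g\theta^{|g|}\,\mathbb P(z^g\neq z^e),
\]
and we conclude by (\ref{couple}).
\end{proof}

\begin{proposition}\label{bounded}
Let $f:Y\to\mathbb R$ be $\beta$-Lipschitz, with $m(f)=0$.

a) For each $n\geq1$ there is a continuous $\psi^n$ with $\|\psi^n\|_\infty\leq K\beta$ and $D\psi^n\leq f+1/n$.

b) There is a Borel $\psi$ with $\|\psi\|_\infty\leq K\beta$ such that $D\psi\leq f$ on an invariant Borel set $Y_0$ of full measure for all $\nu\in\M$.
\end{proposition}

\begin{proof}
a) Let $\psi$ range over the continuous families with $\|\psi\|_\infty\leq K\beta$. By the minimax theorem,
\[
\sup_\psi\min_Y(f-D\psi)=\min_{\nu\in P(Y)}\Big[\int f\,d\nu+K\beta\sum_s\|\sigma_s\nu-\nu\|\Big].
\]
By Lemma \ref{poisson} the bracket is at least $\int f\,d\nu'\geq0$.

b) Let $\mathcal C_n$ be the set of finite rational convex combinations of the $\psi^k$, $k\geq n$, with a fixed enumeration. For $\nu\in\M$ put
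\[
\|u\|_\nu^2=\sum_s\int u_s^2\,d\nu,\qquad q_n(\nu)=\inf_{u\in\mathcal C_n}\|u\|_\nu^2 .
\]
The Borel functions $q_n$ increase to a finite limit $q$. Let $n_j(\nu)$ be the least $n\geq j$ with $q_n(\nu)\geq q(\nu)-4^{-j}$. Let $u^{j,\nu}$ be the first element of $\mathcal C_{n_j(\nu)}$ with $\|u\|^2_\nu\leq q(\nu)+4^{-j}$. These choices are Borel in $\nu$, and $Du^{j,\nu}\leq f+1/j$.

Since $n_{j+1}(\nu)\geq n_j(\nu)$, the midpoint of $u^{j,\nu}$ and $u^{j+1,\nu}$ lies in $\mathcal C_{n_j(\nu)}$. The parallelogram law gives $\|u^{j,\nu}-u^{j+1,\nu}\|_\nu^2\leq8\cdot4^{-j}$. So $u^{j,\nu}$ converges $\nu$-almost everywhere.

We now use the uniform ergodic decomposition \cite{Va}. It provides a Borel map $y\mapsto\nu_y$ into the ergodic probabilities, constant on orbits, such that $\nu\{y:\nu_y=\nu\}=1$ for ergodic $\nu$, and $\nu=\int\nu_y\,d\nu(y)$ for all $\nu\in\M$. Put $v^j(y)=u^{j,\nu_y}(y)$. This family is Borel, and $Dv^j\leq f+1/j$ because $\nu_y$ is constant on orbits.

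Let $Y_0$ be the set of $y$ such that $v^j$ converges at every point of the orbit of $y$. It has full measure for every ergodic $\nu$, hence for every $\nu\in\M$. Take $\psi=\lim v^j$ on $Y_0$ and $\psi=0$ elsewhere.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}, items I) and II)}]
Take $\varphi,f$ from Lemma \ref{split} with $\mathcal K=\{\mu\}$. Item II) follows from Proposition \ref{bounded} b).

For I), integrating (\ref{adm}) shows that the supremum is at most $I(c)$. Conversely, let $\varepsilon>0$ and choose a Lipschitz $f'$ with $\|f-f'\|_\infty\leq\varepsilon$. Proposition \ref{bounded} a) gives a continuous $\psi$ with
\[
D\psi\leq f'-m(f')+\varepsilon\leq f+3\varepsilon .
\]
Then $(\varphi-3\varepsilon,\psi)$ is admissible and has value $I(c)-3\varepsilon$.
\end{proof}

\section{The case of a virtually free group: Lipschitz realizers}\label{free}

To get Lipschitz subactions we need Lemma \ref{poisson} with a weaker measure of non-invariance, namely
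\[
\Delta(\nu)=\sum_{s\in S}W(\sigma_s\nu,\nu).
\]
This estimate plays the role that shadowing has for one map in \cite{Bo2}. Its proof uses the familiar construction of Markov chains indexed by a tree.

\begin{lemma}\label{tree}
If $G$ is virtually free, there is $C=C(G,S,\theta)$ such that
\begin{equation}\label{error}
\min_{\nu'\in\M}W(\nu,\nu')\leq C\,\Delta(\nu)\qquad\text{for all }\nu\in P(Y).
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ be a free subgroup of finite index, with finite basis $\mathcal B$. The corresponding Cayley graph of $F$ is a tree. Choose a finite set $R\ni e$ such that each $g\in G$ is uniquely $g=a(g)r$ with $a(g)\in F$ and $r\in R$. The length $|\cdot|$ always refers to $S$.

There is $C_0$ such that
\begin{equation}\label{through}
|b|+|b^{-1}g|\leq|g|+C_0
\end{equation}
whenever $b$ lies on the tree path from $e$ to $a(g)$. To see this, let $h$ run along an $S$-geodesic from $e$ to $g$. The increments of $a(h)$ lie in the finite set $F\cap RSR^{-1}$, so $a(h)$ goes from $e$ to $a(g)$ by bounded steps in the tree. It must pass within bounded tree distance of $b$. The corresponding $h$ is then within bounded $S$-distance of $b$, which gives (\ref{through}).

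Fix $\nu$. By induction on $|g|$ there are constants $C_g$, independent of $\nu$, with $W(\sigma_g\nu,\nu)\leq C_g\Delta(\nu)$. For $t\in\mathcal B$ choose a coupling $\gamma_t$ of $\nu$ with itself such that
\[
\int d(\sigma_tz,z')\,d\gamma_t(z,z')=W(\sigma_t\nu,\nu).
\]
Glue these couplings along the tree, making the branches at each vertex conditionally independent. We get random configurations $(z^a)_{a\in F}$ such that $(z^a,z^{at})$ has law $\gamma_t$. The glued law does not depend on a choice of root, so it is invariant under left translation of the indices. As $\sigma_{t^{-1}}$ is Lipschitz,
\begin{equation}\label{edge}
\mathbb E\,d(\sigma_tz^a,z^{at})\leq C_1\Delta(\nu)\qquad(a\in F,\ t\in\mathcal B^{\pm1}).
\end{equation}

Define $y_{ar}=(z^a)_r$ for $a\in F$ and $r\in R$. The law $\nu_1$ of $y$ is $F$-invariant. Suppose that $y_g\neq(z^e)_g$. As $b$ runs along the tree path from $e$ to $a(g)$, the symbol $(z^b)_{b^{-1}g}$ starts at $(z^e)_g$ and ends at $y_g$. So it changes at some step from $b$ to $bt$. This means that $\sigma_tz^b$ and $z^{bt}$ differ at the site $(bt)^{-1}g$. By (\ref{through}),
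\[
\theta^{|g|}\leq\theta^{-C_0}\,\theta^{|bt|}\,d(\sigma_tz^b,z^{bt}).
\]
Therefore
\[
d(y,z^e)\leq\theta^{-C_0}\sum_{t\in\mathcal B^{\pm1}}\sum_{b\in F}\theta^{|bt|}\,d(\sigma_tz^b,z^{bt}).
\]
Taking expectations and using (\ref{edge}) and (\ref{sum}), we get $W(\nu_1,\nu)\leq C_2\Delta(\nu)$.

Finally let $\nu'=|R|^{-1}\sum_{r\in R}\sigma_r\nu_1$. The measure $\sigma_g\nu_1$ depends only on the coset $Fg$, so $\nu'\in\M$. Each term satisfies
\[
W(\sigma_r\nu_1,\nu)\leq\theta^{-|r|}W(\nu_1,\nu)+W(\sigma_r\nu,\nu),
\]
and (\ref{error}) follows from the convexity of $W$.
\end{proof}

\begin{proposition}\label{lip}
If (\ref{error}) holds, every $\beta$-Lipschitz $f$ has a subaction with $\Lip\psi\leq C\beta$.
\end{proposition}

\begin{proof}
Let $\psi$ range over the compact convex set of families with $\Lip\psi\leq C\beta$ and $\psi_s(\zero)=0$. The minimax theorem and the Kantorovich--Rubinstein formula \cite{Vi} give
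\[
\max_\psi\min_Y(f-D\psi)=\min_{\nu\in P(Y)}\Big[\int f\,d\nu+C\beta\Delta(\nu)\Big].
\]
By (\ref{error}) the right side is at least $m(f)$.
\end{proof}

Applying this to the function $f$ of Lemma \ref{split} proves the ``if'' part of III), with the stated constants.

\section{Groups which are not virtually free}\label{notfree}

In this section $G$ is not virtually free. We construct a Lipschitz function with no Lipschitz subaction. Two facts about groups are needed.

\medskip

(G1) A finitely generated group quasi-isometric to a tree is virtually free (see \cite{An}). By Manning's criterion \cite[Theorem 4.6]{Ma}, a geodesic space is quasi-isometric to a tree if there is $\delta$ such that any two points have a midpoint which is at distance less than $\delta$ from every path joining them.

(G2) If $G$ is not virtually cyclic, then $|B_n|-|B_{n-1}|>n$ for all $n\geq1$ \cite{WD}. In particular $|B_n|\geq n^2/2$.

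\medskip

The parity argument in the next proof is the one used by Tim\'ar for cutsets \cite{Ti}.

\begin{lemma}\label{loop}
For arbitrarily large $n$, the Cayley graph contains a geodesic $(p_i)_{-n\leq i\leq n}$ with $p_0=e$, and a simple path from $p_n$ to $p_{-n}$ inside $\{g:n\leq|g|\leq3n\}$.
\end{lemma}

\begin{proof}
Suppose there are isometrically embedded cycles of arbitrarily large length $N$. Translate such a cycle so that it contains $e$, and take $n=\lfloor N/4\rfloor$. The arc of length $2n$ centered at $e$ and the complementary arc have the required properties.

Otherwise all isometric cycles have length at most some $r$. A cycle which is not isometric is the sum modulo $2$ of two shorter closed walks. By induction, every closed walk is a sum modulo $2$ of cycles of length at most $r$.

Let $n\geq r$. By (G1) and a translation, there are a geodesic $(p_i)_{|i|\leq n}$ with $p_0=e$ and a path from $p_n$ to $p_{-n}$ avoiding $B_{n-1}$. Together they form a closed walk. Let $\mathcal C$ be the connected component of $p_n$ in $\{n\leq|g|\leq n+r\}$, and let $\mathcal E$ be the set of edges joining $B_{n-1}$ to $\mathcal C$.

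If $p_{-n}\notin\mathcal C$, the closed walk uses $\mathcal E$ exactly once. Then some cycle of length at most $r$ has an odd number of edges in $\mathcal E$. This cycle meets $B_{n-1}$, so it lies in $B_{n+r}$. Each of its excursions out of $B_{n-1}$ is either contained in $\mathcal C$ or disjoint from it, and so uses two edges of $\mathcal E$ or none. This is a contradiction. Hence $p_{-n}\in\mathcal C$.
\end{proof}

A subset of $G$ is \emph{$\rho$-separated} if its distinct points are at distance greater than $\rho$. A configuration is \emph{$\rho$-sparse} if it is the indicator of such a set. Let $\Lip_0$ be the Banach space of Lipschitz functions vanishing at $\zero$, with norm $\Lip$. Note that $D\psi\in\Lip_0$ for every Lipschitz $\psi$.

\begin{lemma}\label{test}
Given integers $\rho,M\geq1$, there are $f\in\Lip_0$ and a bounded positive linear functional $T$ on $\Lip_0$ such that:

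i) $\Lip f\leq1$, $m(f)=0$, and for some $\rho'$ the function $f$ vanishes on all $\rho'$-sparse configurations;

ii) $T(F)=0$ whenever $F$ vanishes on all $\rho$-sparse configurations;

iii) $T(f)\leq-M$, while $|T(D\psi)|\leq\Lip\psi$ for every Lipschitz $\psi$.
\end{lemma}

\begin{proof}
Take a large $n$ from Lemma \ref{loop}, and put $\ell=\lfloor n^{2/3}\rfloor$ and $k=\lfloor n/4\rfloor$. Let $g_0,\dots,g_J$ be the simple path
\[
p_{\ell+1},\dots,p_n,\ \dots,\ p_{-n},\dots,p_{-\ell-1},
\]
whose middle part is the path of that lemma. We will write along it a pattern from which the position can be read locally.

\medskip

\textbf{Claim 1:} For large $n$ there is a $\rho$-separated set $Z\subset\bigcup_ig_iB_\ell$ such that each $Z_i:=Z\cap g_iB_\ell$ has at least two points, and $gg_i^{-1}Z_i\subset Z$ only for $g=g_i$.

Let $\mathcal N$ be a maximal $\rho$-separated subset of $G$. By maximality and (G2), each $g_iB_\ell$ contains at least
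\[
q:=|B_{\ell-\rho}|/|B_\rho|\geq c_\rho n^{4/3}
\]
points of $\mathcal N$, where $c_\rho>0$. Form $Z$ by keeping each point of $\mathcal N\cap\bigcup_ig_iB_\ell$ independently with probability $1/2$.

Fix $i$ and $g\neq g_i$, and put $\tau=gg_i^{-1}$. Choose greedily at least $q/3$ points $h\in\mathcal N\cap g_iB_\ell$ such that the pairs $\{h,\tau h\}$ are disjoint. The events $\{h\in Z,\ \tau h\notin Z\}$ are independent, and each has probability at least $1/4$. So
\[
\mathbb P(\tau Z_i\subset Z)\leq(3/4)^{q/3}.
\]
The probability that $|Z_i|\leq1$ is also exponentially small in $q$. If $Z_i\neq\emptyset$, the inclusion $\tau Z_i\subset Z$ forces $g\in B_{3n+2\ell}$. Thus only $e^{O(n)}$ pairs $(i,g)$ matter, and a union bound proves the claim.

\medskip

Let $z=1_Z$, and let $E_i$ be the cylinder of configurations which agree with $\sigma_{g_i}z$ on $B_\ell$. By Claim 1, for every $Z'\subset Z$,
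\begin{equation}\label{read}
\sigma_g1_{Z'}\in E_i\quad\Longleftrightarrow\quad g=g_i\ \text{ and }\ Z_i\subset Z'.
\end{equation}
In particular the $E_i$ are pairwise disjoint. Define
\[
u_{i,j}(y)=1_{E_i}(y)\big(1-1_{E_j}(\sigma_{g_i^{-1}g_j}y)\big),\qquad f_0=\sum_{i=0}^{J-1}u_{i,i+1}-u_{0,J}.
\]
If the statement $\sigma_{g_i}y\in E_i$ is true for $i=0$ and false for $i=J$, it turns from true to false at some step. That is,
\[
u_{0,J}\circ\sigma_{g_0}\leq\sum_{i=0}^{J-1}u_{i,i+1}\circ\sigma_{g_i}.
\]
Hence $\int f_0\,d\nu\geq0$ for all $\nu\in\M$. Each $E_i$ requires two symbols $1$ in $B_\ell$, so $f_0$ vanishes on the $2\ell$-sparse configurations. These include $\zero$, and thus $m(f_0)=0$. Also $|f_0|\leq1$, and $f_0$ depends only on the coordinates in $B_{3\ell+2}$. Therefore
\begin{equation}\label{lipf}
\Lip f_0\leq2\theta^{-3\ell-2}.
\end{equation}

Put $Z^\pm=Z\cap\bigcup_{\ell<j\leq n}p_{\pm j}B_\ell$ and $z^\pm=1_{Z^\pm}$. The sets $Z^+$ and $Z^-$ are disjoint, because $\dist(p_i,p_{-j})=i+j$ for $i,j\geq0$. The other points of $Z$ have length at least $n-\ell$. For $F\in\Lip_0$ define
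\[
T_0(F)=\sum_{g\in B_k}\big[F(\sigma_gz^+)+F(\sigma_gz^-)\big]+\sum_{g\notin B_k}F(\sigma_gz).
\]
We have $|F(\sigma_gz)|\leq\theta^{\dist(g,Z)}\Lip F$, and $Z$ is finite. So $T_0$ is bounded, by (\ref{sum}). It is positive and satisfies ii).

\medskip

\textbf{Claim 2:} $T_0(f_0)=-1$.

By (\ref{read}), all the $u_{i,j}$ vanish on the orbit of $z$. Let $g\in B_k$. Then $\sigma_gz^\pm\in E_i$ exactly when $g=g_i=p_{\pm j}$ for some $\ell<j\leq k$, with the same sign. In that case, if $i<J$, we also have $Z_{i+1}\subset Z^\pm$. So the terms $u_{i,i+1}$ contribute nothing. The term $u_{0,J}$ is nonzero only at $\sigma_{g_0}z^+$, where it equals $1$ because $Z_J\not\subset Z^+$.

\medskip

\textbf{Claim 3:} $|T_0(D\psi)|\leq\varepsilon_n\Lip\psi$, where
\[
\varepsilon_n=2|S|(2n+1)\,\theta^{-\ell}\sum_{|h|\geq k/2}\theta^{|h|}.
\]

We may assume that $\psi_s(\zero)=0$. By absolute convergence, $\sum_{g\in G}D\psi(\sigma_gz)=0$. Hence
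\[
T_0(D\psi)=\sum_{s\in S}\sum_{g\in B_k}\big[\delta_s(g)-\delta_s(gs)\big],
\]
where
\[
\delta_s(g)=\psi_s(\sigma_gz^+)+\psi_s(\sigma_gz^-)-\psi_s(\sigma_gz)-\psi_s(\zero).
\]
After cancellation only terms $\pm\delta_s(g)$ with $k\leq|g|\leq k+1$ remain, each at most once.

For such a $g$, let $r_\pm\leq k+1$ be its distance to $\{p_{\pm j}:0\leq j\leq n\}$, and let $r(g)=\max(r_+,r_-)$. The configurations $z^+$ and $z$ differ only on $Z\setminus Z^+$, and so do $z^-$ and $\zero$. The distance from $g$ to this set is at least
\[
\min(r_--\ell,\ n-\ell-k-1)=r_--\ell .
\]
The same holds with the signs exchanged. Thus
\[
|\delta_s(g)|\leq2\,\theta^{r(g)-\ell}\Lip\psi .
\]
Let $r_+$ and $r_-$ be attained at $p_i$ and $p_{-j}$. Then $i+j\leq r_++r_-$, and so
\[
2|g|\leq i+j+r_++r_-\leq4r(g).
\]
It follows that $g=p_ah$ for some $|a|\leq n$ and some $h$ with $|h|=r(g)\geq k/2$. Summing over $s$, $a$ and $h$ proves the claim.

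\medskip

The tails of (\ref{sum}) decay exponentially and $\ell=o(n)$, so $\varepsilon_n\theta^{-3\ell}\to0$. By (\ref{lipf}) and Claims 2 and 3, the choices $f=\frac12\theta^{3\ell+2}f_0$ and $T=T_0/\varepsilon_n$ work for large $n$.
\end{proof}

\begin{proposition}\label{nolip}
There is a Lipschitz $f$ with $m(f)=0$ which has no Lipschitz subaction.
\end{proposition}

\begin{proof}
We choose numbers $a_j>0$ and pairs $(f_j,T_j)$, $j\geq1$, by induction. First take $a_j\leq2^{-j}$ such that $a_j\|T_i\|\leq2^{-j}$ for all $i<j$. Then apply Lemma \ref{test} with $M\geq j/a_j$, and with $\rho$ larger than the numbers $\rho'$ of all the previous steps. Thus $T_j(f_i)=0$ for $i<j$.

The series $f=\sum_ja_jf_j$ converges in $\Lip_0$. Its invariant integrals are nonnegative and $f(\zero)=0$, so $m(f)=0$. If $\psi$ is Lipschitz and $D\psi\leq f$, then
\[
-\Lip\psi\leq T_j(D\psi)\leq T_j(f)\leq-j+\sum_{i>j}2^{-i}
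\]
for every $j$, which is impossible.
\end{proof}

\begin{proof}[\textbf{End of the proof of Theorem \ref{main}, item III)}]
Take $c(x,y)=f(y)$, with $f$ from Proposition \ref{nolip}. Then $I(c)=0$. An optimal dual pair has $\varphi(x_0)\geq0$ at some point $x_0$, and hence $D\psi\leq f$. So $\psi$ cannot be Lipschitz.
\end{proof}

One motivation in \cite{LM} is the search for the invariant probability closest to a given one. Lemma \ref{tree} and Propositions \ref{lip} and \ref{nolip} give the following information on that distance.

\begin{corollary}
Under (\ref{sum}), the estimate (\ref{error}) holds for some constant $C$ if and only if the group is virtually free.
\end{corollary}

\section{The lattice $\Z^2$: a cost without continuous realizers}\label{lattice}

Let $e_1,e_2$ be the standard basis of $\Z^2$. On a full shift over $\Z^2$, we call \emph{divergence} a function
\[
u_1-u_1\circ\sigma_{e_1}+u_2-u_2\circ\sigma_{e_2}
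\]
with $u_1,u_2$ continuous. Divergences form a vector space. By telescoping, it contains $u-u\circ\sigma_p$ for all continuous $u$ and all $p\in\Z^2$.

We first use an alphabet of $54$ colors, which describe a surface glued from squares. Planarity will show that no invariant probability has negative energy. A continuous subaction would force almost the same bound on the surface, where it is false.

Let $Q=(\Z/9\Z)\times\{1,2,3,4\}$, with the permutations
\[
H(a,j)=(a,j+1),\qquad V(a,j)=(a+j,j),
\]
where $4+1$ is read as $1$ in the second coordinate. Each $t\in Q$ names a square, which is cut into a lower and an upper triangle. We attach to these the colors $L_t$ and $U_t$. The full set of colors is therefore
\[
\mathcal A=\{L_t,U_t:t\in Q\},
\]
with $54$ colors for $j\leq3$ and a further $18$ for $j=4$, so $|\mathcal A|=72$. If $t=(a,j)$, we call $a$ the \emph{label} of $L_t$ and $U_t$.

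For $y\in\mathcal A^{\Z^2}$, a site $p$ is \emph{legal} if $(y_p,y_{p+e_1},y_{p+e_2})$ has one of the forms
\[
(L_t,L_t,L_t),\qquad(L_t,U_t,U_t),\qquad(U_t,\kappa,\kappa'),
\]
where $\kappa\in\{U_t,L_{Ht}\}$ and $\kappa'\in\{U_t,L_{Vt}\}$. In the second case $p$ is \emph{marked}. Define
\[
f_0(y)=\begin{cases}288&\text{if the origin is not legal},\\ -1&\text{if the origin is marked},\\ 0&\text{otherwise}.\end{cases}
\]
Note that $f_0$ vanishes on constant configurations.

\begin{lemma}\label{planar}
$\int f_0\,d\nu\geq0$ for every invariant probability $\nu$ on $\mathcal A^{\Z^2}$.
\end{lemma}

\begin{proof}
Fix $y$ and the box $\Lambda=\{1,\dots,n\}^2$. A \emph{cluster} is a nearest-neighbor connected component of the set of sites of $\Lambda$ with a given label. A site $p\in\Z^2$ is \emph{good} if it is legal and $p,p+e_1,p+e_2\in\Lambda$. Otherwise it is \emph{bad}. For a cluster $C$, let $b(C)$ be the number of bad $p$ such that $\{p,p+e_1,p+e_2\}$ meets $C$. Then
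\begin{equation}\label{bad}
\sum_Cb(C)\leq3\,\#\{p\in\Lambda\text{ not legal}\}+O(n),
\end{equation}
uniformly in $y$.

Let $C$ have label $a$, and let $t=(a,j)$. We count good sites $p$ of four kinds:
\[
\begin{array}{ll}
w_j(C):&p\in C\text{ is marked and }y_p=L_t;\\
h_j(C):&p\in C,\ y_p=U_t,\ y_{p+e_1}=L_{Ht};\\
o_j(C):&p\in C,\ y_p=U_t,\ y_{p+e_2}=L_{Vt};\\
i_j(C):&p+e_2\in C,\ y_p=U_{V^{-1}t},\ y_{p+e_2}=L_t .
\end{array}
\]
For a finite set $E\subset\Z^2$ and $v\in\{e_1,e_2\}$, as many steps $p\to p+v$ enter $E$ as leave it. Take for $E$ the sites of $C$ with a given color. From the list of legal triples, the steps with $p$ good are counted as follows:
\[
\begin{array}{c|c|c|c}
\text{color}&v&\text{entering}&\text{leaving}\\ \hline
U_t&e_1&w_j&h_j\\
U_t&e_2&w_j&o_j\\
L_t&e_1&h_{j-1}&w_j\\
L_t&e_2&i_j&w_j
\end{array}
\]
Here $h_0=h_4$. The two numbers in each row therefore differ by at most $b(C)$. Cyclically consecutive $w_j$ differ by at most $2b(C)$, so any two of them differ by at most $4b(C)$. Let $M(C)$ be the largest of the twelve numbers $w_j(C),o_j(C),i_j(C)$. We obtain
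\begin{equation}\label{lower}
o_j(C)\geq M(C)-6b(C)\qquad(j=1,2,3,4).
\end{equation}

Let $\Gamma$ be the simple graph whose vertices are the clusters, two being joined if they contain neighboring sites. It comes from the grid by contracting connected sets, so it is planar.

A site counted by $o_j(C)$ is also counted by $i_j(C')$, for a neighbor $C'$ of $C$ whose label exceeds that of $C$ by $j$. The residues $\pm1,\dots,\pm4$ are distinct modulo $9$. So the edge $\{C,C'\}$ determines both $j$ and the order of $C$ and $C'$. It thus accounts for at most $\min(M(C),M(C'))$ such sites.

We sum these minima by the device of Chiba and Nishizeki \cite{CN}. For each $r\geq1$, the subgraph of $\Gamma$ induced on $\{M\geq r\}$ is simple and planar, so it has at most three times as many edges as vertices. Summing over $r$,
\[
\sum_C\sum_{j=1}^4o_j(C)\leq\sum_{\{C,C'\}\in\Gamma}\min(M(C),M(C'))\leq3\sum_CM(C).
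\]
With (\ref{lower}), this gives $\sum_CM(C)\leq24\sum_Cb(C)$.

The number of marked sites in $\Lambda$ is at most $4\sum_CM(C)+O(n)$. By (\ref{bad}), it is at most $288\,\#\{p\in\Lambda\text{ not legal}\}+O(n)$. In other words,
\[
\sum_{p\in\Lambda}f_0(\sigma_py)\geq-O(n).
\]
Integrate, divide by $n^2$ and let $n\to\infty$.
\end{proof}

\begin{lemma}\label{surface}
No divergence on $\mathcal A^{\Z^2}$ is everywhere at most $f_0$.
\end{lemma}

\begin{proof}
Let $k\geq3$ and $\Lambda=\{0,\dots,k-1\}^2$. Let $P_t$ be the pattern on $\Lambda$ with color $L_t$ at $(i,j)$ if $i+j<k$, and color $U_t$ otherwise. Choose a configuration $y^t$ which shows $P_t$ on $\Lambda$, the patterns $P_{H^{\pm1}t}$ on $\Lambda\pm ke_1$, and the patterns $P_{V^{\pm1}t}$ on $\Lambda\pm ke_2$.

In $y^t$ all sites of $\Lambda$ are legal, except possibly $(0,k-1)$ and $(k-1,0)$. The other $k-2$ sites with $i+j=k-1$ are marked. Hence
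\begin{equation}\label{negative}
\sum_{t\in Q}\sum_{p\in\Lambda}f_0(\sigma_py^t)\leq|Q|\,(578-k).
\end{equation}

Now form the same sum for a divergence. Since $H$ is a permutation, the terms in $u_1$ telescope to
\[
\sum_{t\in Q}\sum_{j=0}^{k-1}\big[u_1(\sigma_{(0,j)}y^{Ht})-u_1(\sigma_{(k,j)}y^t)\big].
\]
The two configurations in each bracket agree on $[-r,r]^2$, where $r=\min(j,k-1-j)$. By the uniform continuity of $u_1$, this sum is $o(k)$. The terms in $u_2$ are treated in the same way, with $V$ in place of $H$. For large $k$ this contradicts (\ref{negative}) if the divergence is at most $f_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}, item IV)}]
We first pass to the alphabet $A$. Number the colors from $1$ to $72$ and put $N=80$. Code the color $r$ by the block on $\{0,\dots,N-1\}^2$ which has $1$ at $(0,0)$, $(1,0)$ and $(r+2,0)$, and $0$ elsewhere.

Let $\iota:\mathcal A^{\Z^2}\to A^{\Z^2}$ place the code of $z_p$ at $Np$. Let $\eta:A^{\Z^2}\to\mathcal A^{\Z^2}$ decode the block at each $Np$, returning color number $1$ if that block is not a code. Both maps are continuous, and
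\[
\eta\circ\iota=\mathrm{id},\qquad\eta\circ\sigma_{Np}=\sigma_p\circ\eta,\qquad\iota\circ\sigma_p=\sigma_{Np}\circ\iota .
\]
In $\iota z$, a horizontal pair of adjacent symbols $1$ can start only at a point of $N\Z^2$. Hence $\eta(\sigma_q\iota z)$ is a constant configuration for $q\notin N\Z^2$.

The function $f_1=f_0\circ\eta$ is locally constant and vanishes at $\zero$. Its invariant integrals are nonnegative, by Lemma \ref{planar}. Moreover,
\[
\sum_{q\in\{0,\dots,N-1\}^2}f_1(\sigma_q\iota z)=f_0(z).
\]
The same summation turns a divergence on $A^{\Z^2}$ into a divergence on $\mathcal A^{\Z^2}$, by telescoping. By Lemma \ref{surface}, no divergence is everywhere at most $f_1$.

Now let $\varpi:G\to\Z^2\subset G$ be a retraction, and put $f(y)=f_1(y|_{\Z^2})$. A $G$-invariant probability restricts to a $\Z^2$-invariant one, so $m(f)=0$. For $z\in A^{\Z^2}$ we have
\[
f(z\circ\varpi)=f_1(z),\qquad\sigma_s(z\circ\varpi)=(\sigma_{\varpi(s)}z)\circ\varpi .
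\]
If $\psi$ were continuous with $D\psi\leq f$, then $z\mapsto D\psi(z\circ\varpi)$ would be a divergence below $f_1$. So $f$ has no continuous subaction. As in the proof of III), the cost $c(x,y)=f(y)$ has no continuous optimal dual pair.
\end{proof}

\section{The problem with two invariant marginals}\label{last}

\begin{proof}[\textbf{Proof of Theorem \ref{two}}]
Apply Lemma \ref{split} with $X=Y'$, taking for $\mathcal K$ the invariant probabilities on $Y'$. Put $f'=\varphi-\alpha(c)$. The functions $f'$ and $f$ are Lipschitz, $m(f')=m(f)=0$, and
\[
\alpha(c)+f'(y')+f(y)\leq c(y',y).
\]
Proposition \ref{bounded} b), applied to $f'$ and to $f$, gives the first statement. If both groups are virtually free, Lemma \ref{tree} and Proposition \ref{lip} give a Lipschitz solution.

Suppose that one of the groups, say $G$, is not virtually free. Take $c(y',y)=f(y)$, with $f$ from Proposition \ref{nolip}. Then $\alpha(c)=0$. At a constant configuration $y'$ we have $D\psi'(y')=0$, so (\ref{adm2}) gives $D\psi\leq f$. Hence $\psi$ is not Lipschitz.
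\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} O. Angel and Y. Spinka, Pairwise optimal coupling of multiple random variables, arXiv:1903.00632.

\bibitem{An} Y. Antol\'{\i}n, On Cayley graphs of virtually free groups, \emph{Groups Complex. Cryptol.} 3 (2011), 301--327.

\bibitem{Bo1} T. Bousch, La condition de Walters, \emph{Ann. Sci. \'Ecole Norm. Sup.} 34 (2001), 287--311.

\bibitem{Bo2} T. Bousch, Le lemme de Ma\~n\'e--Conze--Guivarc'h pour les syst\`emes amphi-dynamiques rectifiables, \emph{Ann. Fac. Sci. Toulouse Math.} 20 (2011), 1--14.

\bibitem{CN} N. Chiba and T. Nishizeki, Arboricity and subgraph listing algorithms, \emph{SIAM J. Comput.} 14 (1985), 210--223.

\bibitem{GT} E. Garibaldi and Ph. Thieullen, An ergodic description of ground states, \emph{J. Stat. Phys.} 158 (2015), 359--371.

\bibitem{GM} S. Guo and K. McGoff, Ergodic optimization with linear constraints, arXiv:2608.02435.

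\bibitem{JZ} O. Jenkinson and H. Zhao, Sharpness of the Dini condition in Liv\v{s}ic's theorem and the Ma\~n\'e lemma, arXiv:2611.38520.

\bibitem{KS} M. Kelly and L. Sadun, Pattern equivariant mass transport in aperiodic tilings and cohomology, arXiv:1809.09789.

\bibitem{KT} J. Kleinberg and \'E. Tardos, Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields, \emph{J. ACM} 49 (2002), 616--639.

\bibitem{LM} A. O. Lopes and J. K. Mengue, Duality theorems in ergodic transport, arXiv:1201.5301.

\bibitem{LMMS} A. O. Lopes, J. K. Mengue, J. Mohr and R. R. Souza, Entropy, pressure and duality for Gibbs plans in ergodic transport, arXiv:1308.6514.

\bibitem{Ma} J. F. Manning, Geometry of pseudocharacters, \emph{Geom. Topol.} 9 (2005), 1147--1185.

\bibitem{Mi} J. Mi\c{e}kisz, The global minimum of energy is not always a sum of local minima -- a note on frustration, \emph{J. Stat. Phys.} 71 (1993), 425--434.

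\bibitem{Si} M. Sion, On general minimax theorems, \emph{Pacific J. Math.} 8 (1958), 171--176.

\bibitem{Ti} \'A. Tim\'ar, Cutsets in infinite graphs, \emph{Combin. Probab. Comput.} 16 (2007), 159--166.

\bibitem{Va} V. S. Varadarajan, Groups of automorphisms of Borel spaces, \emph{Trans. Amer. Math. Soc.} 109 (1963), 191--220.

\bibitem{Vi} C. Villani, \emph{Topics in Optimal Transportation}, AMS, Providence, 2003.

\bibitem{WD} A. J. Wilkie and L. van den Dries, An effective bound for groups of linear growth, \emph{Arch. Math.} 42 (1984), 391--396.

\bibitem{Za} D. Zaev, On the Monge--Kantorovich problem with additional linear constraints, \emph{Math. Notes} 98 (2015), 725--741.

\end{thebibliography}

\end{document}
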